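\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\mf}{\mathbf}
\newcommand{\N}{\mathsf{N}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\av}[1]{\overline{\mathbf{#1}}}
\newcommand{\df}[1]{\tilde{\mathbf{#1}}}

\begin{document}
\title{A Short Stability Proof for Mixed Implicit Distributed Optimization: a Two-Step Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Mixed Implicit Discretization (MID) of Aldana-L\'opez et al.\ is a consensus optimization algorithm whose stability is certified by a linear matrix inequality. We give a short proof of this stability theorem. One substitution replaces the block inversion and the similarity transformation of the original proof. Adding two consecutive iterations replaces its invariance argument, and gives exponential convergence as well. The printed statement needs correction: its hypothesis of a unique equilibrium is never met, and once this is repaired, it fails on a star with six agents. We prove the theorem with corrected matrices and unrestricted decision variables, and show that the corrected coefficient of the convexity constant is the best possible.
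\end{abstract}

\section{Introduction}
\label{sec:introduction}

In consensus optimization, a network of agents minimizes a sum of private costs through exchanges between neighbors. The admissible step sizes usually depend on global data that no agent knows. It is therefore useful to have algorithms that tolerate large steps, together with stability proofs that are easy to check. We first recall related results in continuous time, then in discrete time, and then the port-Hamiltonian method studied here.

In continuous time, the proportional-integral flow goes back to \cite{wang} and was extended to weight-balanced digraphs in \cite{gharesifard}. A recent dissipativity analysis of such flows, with exponential rates, appears in \cite{li}. In discrete time, an explicit counterpart is shown to converge linearly in \cite{bin}. Among locally implicit schemes, the decentralized alternating direction method of multipliers converges linearly for every penalty parameter \cite{shi}. That analysis already splits the degree matrix into the signed and signless Laplacians, as we do below.

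Aldana-L\'opez, Macchelli, Notarstefano, Arag\"u\'es and Sag\"u\'es \cite{mid} view the proportional-integral flow as a port-Hamiltonian system and derive from it the Mixed Implicit Discretization (MID). Their main result \cite[Theorem~2]{mid} asserts global asymptotic stability whenever a Linear Matrix Inequality (LMI) is feasible. Their proof, the only one we know of, inverts a $2\times2$ block matrix to obtain an intermediate system. It then conjugates this system by a triangular matrix, using a commutation relation, and estimates the increment of a quadratic form. This increment controls only the \emph{midpoints} of the primal iterates. The proof closes with a brief invariance argument, which would still have to exclude oscillations about the optimum and identify the limit of the dual variable.

This work makes two contributions. The first is a simpler proof. We change variables before solving the implicit equations, which removes the block inverse, the intermediate system, the conjugation and the commutation relation. We then observe that two consecutive primal midpoints bound the whole state. This gives a contraction every two steps, so no invariance principle, compactness or continuity of the implicit update is needed. The second contribution is a correction of the statement, with an example showing that a correction cannot be avoided.

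From \cite{mid} we retain the convexity argument for solvability, the change of variables (rescaled), and the quadratic form with its one-step estimate, which the LMI dictates. Deducing exponential stability from decrease over a time window is a classical idea \cite[Section~8.3]{khalil}. For linear systems and their midpoint discretizations it is studied under the name hypocontractivity \cite{achleitner,arnold}. No result of these works is used in the proofs.

Section~\ref{sec:problem} describes the problem and the algorithm. Section~\ref{sec:main} states the theorem and compares it with the printed version. Section~\ref{sec:example} gives the counterexample, and Section~\ref{sec:conclusions} concludes. The proofs are in the appendices.

\textbf{Notation:} The symbol $\|\cdot\|$ stands for the Euclidean norm and its induced matrix norm, $\mf 1$ for the vector of ones, and $\otimes$ for the Kronecker product. Given a sequence $\mf v[k]$, we abbreviate $\mf v=\mf v[k]$ and $\mf v^+=\mf v[k+1]$. Its midpoint and its increment are $\av v=(\mf v^++\mf v)/2$ and $\df v=\mf v^+-\mf v$.

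\section{Problem statement and preliminaries}
\label{sec:problem}

\subsection{Problem statement}

Agents $i=1,\dots,\N$ occupy the vertices of a connected undirected graph $\mathcal G$. Agent $i$ has neighbor set $\mathcal N_i$, degree $d_i=|\mathcal N_i|$ and cost $f_i:\mathbb R^m\to\mathbb R$. Together they seek
$$
\bth^*=\arg\min_{\bth\in\mathbb R^m}\sum_{i=1}^{\N}f_i(\bth).
$$

\begin{assumption}
\label{as:f}
Every $f_i$ is $\mu$-strongly convex and has an $\ell$-Lipschitz gradient, where $\mu,\ell>0$ (see Appendix~\ref{ap:convex}).
\end{assumption}

Let $\mf A$ and $\mf D$ be the Kronecker products of the adjacency and degree matrices of $\mathcal G$ with $\mf I_m$, and put
$$
\mf L=\mf D-\mf A,\qquad \mf Q=\tfrac12(\mf D+\mf A),\qquad
\mf K=\mf L\mf Q+\mf Q\mf L=\mf D^2-\mf A^2 .
$$
The Laplacian $\mf L$ is positive semi-definite. By connectivity, its kernel is $\{\mf 1\otimes\bth:\bth\in\mathbb R^m\}$, so its range consists of the vectors whose $\N$ blocks sum to zero.

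\subsection{The MID method}

Agent $i$ holds $\mf q_i,\mf p_i\in\mathbb R^m$. Stack these into $\mf q,\mf p\in\mathbb R^{\N m}$, and write $\mf x=(\mf q,\mf p)$ and $f(\mf q)=\sum_if_i(\mf q_i)$. For a step size $\tau>0$, the MID iteration \cite[Eq.~(22)]{mid} reads
\begin{subequations}
\label{eq:mid}
\begin{align}
\df q/\tau&=-(\mf D\mf q^+-\mf A\mf q)-(\mf D\mf p^+-\mf A\mf p)-\nabla f(\av q),\label{eq:mid:q}\\
\df p/\tau&=\mf D\mf q^+-\mf A\mf q.\label{eq:mid:p}
\end{align}
\end{subequations}
Summing the blocks of \eqref{eq:mid:p} gives $\sum_i\df p_i=\tau\sum_id_i\df q_i$. Every trajectory therefore stays in one of the affine spaces
$$
\mathcal X_{\mf s}=\Big\{\mf x:\ \sum_{i=1}^{\N}(\mf p_i-\tau d_i\mf q_i)=\mf s\Big\},\qquad \mf s\in\mathbb R^m .
$$

\section{Stability of the MID method}
\label{sec:main}

\subsection{The LMI condition and its consequences}

Set $\Lam=\mf I/\tau^2+\mf Q/\tau+\mf Q^2$. This matrix equals $(\mf Q+\mf I/(2\tau))^2+3\mf I/(4\tau^2)$, so it is positive definite. With $\gamma=2\ell\|\Lam^{-1}\|/\tau$ and $\varepsilon>0$, define
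$$
\mf S_r=\begin{bmatrix}-\Lam^{-1}(\mf L/\tau+\mf K)&-\Lam^{-1}\mf L/\tau\\ \tau\mf L&\mf 0\end{bmatrix},\qquad
\mf S_\gamma=\begin{bmatrix}\big(\frac{\gamma\varepsilon}{2}-\frac{2\mu}{\tau}\big)\mf I&\mf 0\\ \mf 0&\frac{\gamma}{2\varepsilon}\mf U\end{bmatrix}.
$$

\begin{theorem}
\label{th:main}
Suppose that Assumption~\ref{as:f} holds and fix $\tau>0$. Then \eqref{eq:mid} has exactly one solution $\mf x^+$ for each $\mf x$. Each $\mathcal X_{\mf s}$ contains exactly one equilibrium $\mf x^*=(\mf q^*,\mf p^*)$, and $\mf q^*=\mf 1\otimes\bth^*$. Suppose further that some $\varepsilon,u>0$ and $\mf U,\mf P_{12},\mf P_{22}\in\mathbb R^{\N m\times\N m}$ satisfy
\begin{subequations}
\label{eq:lmi}
\begin{gather}
\mf P:=\begin{bmatrix}\Lam&\mf P_{12}\\ \mf P_{12}^\top&\mf P_{22}\end{bmatrix}\succ\mf 0,\label{eq:lmi:P}\\
\begin{bmatrix}\mf U&\mf P_{12}^\top\\ \mf P_{12}&\mf I\end{bmatrix}\succeq\mf 0,\label{eq:lmi:U}\\
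\mf P\mf S_r+\mf S_r^\top\mf P+\mf S_\gamma\preceq-u\begin{bmatrix}\mf I&\mf 0\\ \mf 0&\mf 0\end{bmatrix}.\label{eq:lmi:S}
\end{gather}
\end{subequations}
Then there are $C>0$ and $\rho\in(0,1)$, independent of $\mf s$, such that every trajectory in $\mathcal X_{\mf s}$ obeys
\begin{equation}
\label{eq:rate}
\|\mf x[k]-\mf x^*\|\le C\rho^k\|\mf x[0]-\mf x^*\|,\qquad k\ge0 .
\end{equation}
In particular, $\mf x^*$ is globally asymptotically stable in $\mathcal X_{\mf s}$, and $\mf q_i[k]\to\bth^*$ for every agent and every initial state.
\end{theorem}

Appendix~\ref{ap:proof} contains the proof.

\begin{remark}
The value $\varepsilon=0$ is also allowed in \cite{mid}, where it is used with $\mf U=\mf 0$ and $\mf U/\varepsilon$ is read as $\mf 0$. This case is covered: after halving $u$, such a solution remains feasible for small $\varepsilon>0$.
\end{remark}

The next two results are proved in Appendix~\ref{ap:cor}. The second recovers \cite[Corollaries~2 and~3]{mid}, with the same conditions on $\mathcal G$ and $\tau$.

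\begin{corollary}
\label{cor:test}
Under Assumption~\ref{as:f}, the estimate \eqref{eq:rate} holds whenever
\begin{equation}
\label{eq:test}
\mu\mf I+\mf L+\tau\mf K\succ\mf 0 .
\end{equation}
\end{corollary}

\begin{corollary}
\label{cor:graphs}
Under Assumption~\ref{as:f}, the estimate \eqref{eq:rate} holds if $\tau\|\mf D^2-\mf A^2\|<\mu$. It holds for every $\tau>0$ if $\mf D^2-\mf A^2\succeq\mf 0$, which is the case exactly when $\mathcal G$ is regular.
\end{corollary}

\subsection{Matching the theorem with the printed statement}
\label{sec:printed}

Apart from its stronger conclusion, Theorem~\ref{th:main} differs from \cite[Theorem~2]{mid} as follows.

\begin{enumerate}
\item \emph{Equilibria.} The printed theorem assumes a unique equilibrium in the whole state space. However, adding a common vector to all the $\mf p_i$ maps equilibria to equilibria. Read literally, the theorem is thus vacuous. We understand uniqueness and stability within $\mathcal X_{\mf s}$, which is the largest set that an equilibrium can attract.

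\item \emph{Convexity constant.} The printed $\mf S_\gamma$ has $\mu\N$ where ours has $2\mu$. The stacked cost $f$ is in general only $\mu$-strongly convex. The factor $2$, which also enters $\gamma$, matches the normalization of $\mf P\mf S_r+\mf S_r^\top\mf P$. Section~\ref{sec:example} shows that the printed LMI does not imply stability in $\mathcal X_{\mf s}$.

\item \emph{Three algebraic slips.} The lower left block of $\mf S_r$ is printed as $\mf L$, but the dynamics it is meant to represent contain $\tau\mf L$; see \eqref{eq:error}. The constant $\gamma$ is printed with $\|\Lam\|$, but the term it bounds contains $\Lam^{-1}$; see \eqref{eq:increment}. The off-diagonal blocks of \eqref{eq:lmi:U} are printed in the opposite order, but the proof in \cite{mid} uses this condition as $\mf P_{12}^\top\mf P_{12}\preceq\mf U$, which is our version.
\end{enumerate}

Thus \eqref{eq:lmi} is the LMI that the derivation in \cite{mid} produces once its computations are corrected. No restriction is added on the graph, the costs, the step size or the decision variables. We make no general claim about the variant that corrects item~2 but keeps the slips of item~3. When $\mf P_{12}=\mf 0$ those slips are harmless, because the upper left block of that variant implies \eqref{eq:test}.

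\section{Numerical example}
\label{sec:example}

The following example can be checked by hand and plays no role in the proof of Theorem~\ref{th:main}. Let $\mathcal G$ be a star with $n\ge4$ leaves, so that $\N=n+1$, and take $m=1$ and $\tau=1$. Each leaf has cost $\mu\theta^2/2$ with $\mu=n-3$. The center has cost $\ell\theta^2/2$ with $\ell\ge\mu$.

Replace $2\mu$ in $\mf S_\gamma$ by a number $\nu$, and choose $\mf P_{12}=\mf U=\mf 0$ and $\mf P_{22}=\mf I$. For $\nu=\mu\N$ this gives the printed LMI, up to the value of $\gamma$. Conditions \eqref{eq:lmi:P} and \eqref{eq:lmi:U} hold, and the left side of \eqref{eq:lmi:S} is
$$
\operatorname{blockdiag}\big((\gamma\varepsilon/2-\nu)\mf I-2(\mf L+\mf K),\ \mf 0\big).
$$
Since $\mf D^2\succeq\mf I$ and $\|\mf A\|^2=n$, we have $\mf L+\mf K\succeq(1-n)\mf I$. Whatever the value of $\gamma$, the LMI therefore holds for small $\varepsilon,u>0$ as soon as
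\begin{equation}
\label{eq:nu}
\nu>2(n-1).
\end{equation}

Now restrict \eqref{eq:mid} to the invariant subspace on which all leaves have the same state. In the coordinates (center, leaf), the matrices $\mf D$, $\mf A$ and the Hessian of $f$ act as
$$
\mf D_0=\begin{bmatrix}n&0\\0&1\end{bmatrix},\qquad
\mf A_0=\begin{bmatrix}0&n\\1&0\end{bmatrix},\qquad
\mf H=\begin{bmatrix}\ell&0\\0&\mu\end{bmatrix},
$$
and the iteration becomes
$$
\begin{bmatrix}\mf I+\mf D_0+\mf H/2&\mf D_0\\-\mf D_0&\mf I\end{bmatrix}\mf x^+
=\begin{bmatrix}\mf I+\mf A_0-\mf H/2&\mf A_0\\-\mf A_0&\mf I\end{bmatrix}\mf x .
$$
The linear map $\mf x\mapsto\mf x^+$ has determinant
$$
\delta=\frac{\det(\mf I+\mf A_0+\mf A_0^2-\mf H/2)}{\det(\mf I+\mf D_0+\mf D_0^2+\mf H/2)}
=\frac{(1+n-\ell/2)(n+5)/2-n}{(1+n+n^2+\ell/2)(n+3)/2}.
$$
If $|\delta|>1$, an eigenvalue lies outside the unit disk and some trajectory is unbounded.

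For $n=5$, $\mu=2$ and $\ell=400$ we get $\delta=-975/924$, while $\nu=\mu\N=12$ satisfies \eqref{eq:nu}. Hence \emph{the printed LMI is feasible and MID diverges}.

More generally, fix any $c>2$. Then $\nu=c\mu=c(n-3)$ satisfies \eqref{eq:nu} for large $n$, while $\delta\to-(n+5)/(n+3)<-1$ as $\ell\to\infty$. Theorem~\ref{th:main} therefore becomes false if $2\mu$ is replaced by $c\mu$.

\section{Conclusions}
\label{sec:conclusions}

The corrected stability theorem for MID follows from one substitution, one energy estimate and the sum of two consecutive iterations. This argument also yields an exponential rate. On regular graphs MID converges for every step size. On irregular graphs some condition is needed in general, as the star shows.

\appendix

\section{Convex functions}
\label{ap:convex}

A differentiable function $g$ is $\mu$-strongly convex if, for all $\mf v$ and $\mf w$,
$$
g(\mf v)\ge g(\mf w)+\nabla g(\mf w)^\top(\mf v-\mf w)+\tfrac{\mu}{2}\|\mf v-\mf w\|^2 .
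$$
Such a function is coercive and strictly convex, so its minimizer exists and is its only stationary point. Take $g=f_i$, add the inequality with $\mf v$ and $\mf w$ exchanged, and sum over the agents. Summing also the squared Lipschitz bounds, we obtain for all $\mf v,\mf w\in\mathbb R^{\N m}$
\begin{equation}
\label{eq:convex}
\begin{aligned}
(\mf v-\mf w)^\top(\nabla f(\mf v)-\nabla f(\mf w))&\ge\mu\|\mf v-\mf w\|^2,\\
\|\nabla f(\mf v)-\nabla f(\mf w)\|&\le\ell\|\mf v-\mf w\|.
\end{aligned}
\end{equation}

\section{Proof of Theorem \ref{th:main}}
\label{ap:proof}

\emph{Solvability and equilibria.} Eliminating $\mf p^+$ from \eqref{eq:mid} leaves
$$
(\mf I/\tau+\mf D+\tau\mf D^2)\mf q^++\nabla f\big((\mf q^++\mf q)/2\big)-\mf w=\mf 0,
$$
where $\mf w$ depends only on $\mf x$. The left side is the gradient of a strongly convex function of $\mf q^+$, so there is exactly one solution. Equilibria are given by $\mf L\mf q=\mf 0$ and $\mf L\mf p=-\nabla f(\mf q)$. The first equation means $\mf q=\mf 1\otimes\bth$. The second is then solvable if and only if $\sum_i\nabla f_i(\bth)=\mf 0$, that is, $\bth=\bth^*$. It determines $\mf p$ up to an element of $\ker\mf L$, and exactly one choice lies in $\mathcal X_{\mf s}$.

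\medskip
\noindent\emph{Substitution.} For a trajectory in $\mathcal X_{\mf s}$, put
$$
\mf a=\mf q-\mf q^*,\qquad \mf b=\mf p-\mf p^*-\tau\mf Q\mf a,\qquad \bpsi=\nabla f(\av q)-\nabla f(\mf q^*).
$$
The blocks of $\mf Q\mf a$ sum to $\sum_id_i\mf a_i$, so those of $\mf b$ sum to $\mf s-\mf s=\mf 0$. Thus $\mf b$ lies in the range of $\mf L$. Every sequence satisfies $\mf D\mf v^+-\mf A\mf v=\mf L\av v+\mf Q\df v$. Hence \eqref{eq:mid:p} says $\df p=\tau(\mf L\av a+\mf Q\df a)$, and \eqref{eq:mid:q} says
$$
\df a/\tau=-(\mf L\av a+\mf Q\df a)-\mf L(\av b+\tau\mf Q\av a)-\tau\mf Q(\mf L\av a+\mf Q\df a)-\bpsi .
$$
Collecting terms gives
\begin{equation}
\label{eq:error}
\tau\Lam\df a=-(\mf L+\tau\mf K)\av a-\mf L\av b-\bpsi,\qquad \df b=\tau\mf L\av a .
\end{equation}
For $\mf e=(\mf a,\mf b)$, this is $\df e=\mf S_r\av e-(\Lam^{-1}\bpsi/\tau,\ \mf 0)$.

\medskip
\noindent\emph{One step.} Let $V=\mf e^\top\mf P\mf e$. Then $V^+-V=2\av e^\top\mf P\df e$, that is,
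\begin{equation}
\label{eq:increment}
V^+-V=\av e^\top(\mf P\mf S_r+\mf S_r^\top\mf P)\av e-\frac2\tau\av a^\top\bpsi-\frac2\tau(\mf P_{12}\av b)^\top\Lam^{-1}\bpsi .
\end{equation}
By \eqref{eq:convex}, the last two terms add up to at most
$$
-\frac{2\mu}{\tau}\|\av a\|^2+\gamma\|\av a\|\,\|\mf P_{12}\av b\|
\le\Big(\frac{\gamma\varepsilon}{2}-\frac{2\mu}{\tau}\Big)\|\av a\|^2+\frac{\gamma}{2\varepsilon}\|\mf P_{12}\av b\|^2
\le\av e^\top\mf S_\gamma\av e .
$$
The final inequality is \eqref{eq:lmi:U} evaluated at the vector $(\av b,-\mf P_{12}\av b)$. Now \eqref{eq:lmi:S} gives
\begin{equation}
\label{eq:decrease}
V^+-V\le-u\|\av a\|^2 .
\end{equation}

\medskip
\noindent\emph{Two steps.} Fix $k$ and let $\omega=(\|\av a[k]\|^2+\|\av a[k+1]\|^2)^{1/2}$. Write $O(\omega)$ for any vector whose norm is at most $\omega$ times a constant depending only on $\mathcal G$, $\tau$ and $\ell$. For $j\in\{k,k+1\}$, we have $\bpsi[j]=O(\omega)$ by \eqref{eq:convex}, and $\av b[j]=\mf b[k]+O(\omega)$ by the second equation in \eqref{eq:error}. The first equation then reads
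\begin{equation}
\label{eq:two}
\tau\Lam\df a[j]=-\mf L\mf b[k]+O(\omega),\qquad j\in\{k,k+1\}.
\end{equation}
Add these two relations. Since
$$
\df a[k]+\df a[k+1]=2\big(\av a[k+1]-\av a[k]\big)=O(\omega),
$$
we get $\mf L\mf b[k]=O(\omega)$. The symmetric matrix $\mf L$ is invertible on its range, so $\mf b[k]=O(\omega)$. By \eqref{eq:two} again, $\mf a[k]=\av a[k]-\df a[k]/2=O(\omega)$.

Thus $\mf e[k]=O(\omega)$. Together with \eqref{eq:decrease} and $V\ge0$, this gives a constant $\kappa\in(0,\|\mf P\|)$, independent of $k$, $\mf s$ and the trajectory, such that
$$
\kappa\|\mf e[k]\|^2\le u\omega^2\le V[k]-V[k+2]\le V[k]\le\|\mf P\|\,\|\mf e[k]\|^2 .
$$
Hence $V[k+2]\le(1-\kappa/\|\mf P\|)V[k]$. As $V$ is nonincreasing,
$$
\|\mf e[k]\|^2\le\frac{\|\mf P\|}{\kappa}\Big(1-\frac{\kappa}{\|\mf P\|}\Big)^{\lfloor k/2\rfloor}\|\mf e[0]\|^2 .
$$
A fixed invertible linear map takes $\mf x-\mf x^*$ to $\mf e$, so \eqref{eq:rate} follows. \qed

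\section{Proof of the corollaries}
\label{ap:cor}

\subsection{Proof of Corollary \ref{cor:test}}

Choose $\mf P_{12}=\mf U=\mf 0$ and $\mf P_{22}=\mf I/\tau^2$, which satisfy \eqref{eq:lmi:P} and \eqref{eq:lmi:U}. The off-diagonal blocks of $\mf P\mf S_r$ are $-\mf L/\tau$ and $\mf L/\tau$, so the left side of \eqref{eq:lmi:S} equals
$$
\operatorname{blockdiag}\Big(\frac{\gamma\varepsilon}{2}\mf I-\frac2\tau(\mu\mf I+\mf L+\tau\mf K),\ \mf 0\Big).
$$
By \eqref{eq:test}, condition \eqref{eq:lmi:S} holds for small $\varepsilon,u>0$. \qed

\subsection{Proof of Corollary \ref{cor:graphs}}

Since $\mf L\succeq\mf 0$, each of the conditions $\tau\|\mf K\|<\mu$ and $\mf K\succeq\mf 0$ implies \eqref{eq:test}. To characterize the latter we may take $m=1$. If $\mathcal G$ is $d$-regular, then $\|\mf A\|\le d$ and $\mf K=d^2\mf I-\mf A^2\succeq\mf 0$. Conversely, suppose $\mf K\succeq\mf 0$. Because $\mf 1^\top\mf K\mf 1=\|\mf D\mf 1\|^2-\|\mf A\mf 1\|^2=0$, we have $\mf K\mf 1=\mf 0$, that is, $d_i^2=\sum_{j\in\mathcal N_i}d_j$ for all $i$. Every neighbor of a vertex of maximum degree then has maximum degree too. By connectivity, $\mathcal G$ is regular. \qed

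\end{document}
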